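\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\dist}{\operatorname{dist}}

\title{Hyperboundedness of Nonlinear Random Dynamical Systems:\\ A Minimum Energy Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the transition operator $P$ of $x_{k+1}=F(x_k)+w_{k+1}$, with standard Gaussian noise, is hyperbounded with respect to its stationary law. The answer depends on one deterministic number, the energy-to-peak gain $\gamma$ of the dynamics at infinity. Put $\rho^2=\gamma^2/(1+\gamma^2)$. Suppose that $F$ is semialgebraic up to a sublinear term, as for piecewise affine systems and linear plants under ReLU feedback. No continuity, contraction or reversibility is assumed. Then $P$ is hyperbounded if and only if $\gamma<\infty$, and \emph{Nelson's threshold holds exactly}: $P:L^p\to L^q$ is bounded if $\rho^2(q-1)<p-1$ and unbounded if $\rho^2(q-1)>p-1$. For these systems hyperboundedness, the transport-entropy inequality, the logarithmic Sobolev inequality and Gaussian concentration of empirical averages are all equivalent. Arbitrary $F$ obey a different law: $P^n$ is hyperbounded if $\rho^2+\rho^{2n}<1$, and this is optimal even for smooth $F$. In particular, $|F(x)|\le a|x|+b$ guarantees hyperboundedness precisely when $a<1/\sqrt2$. For additive Gaussian noise, this answers a question of Naeem and Pajic.
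\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Naeem and Pajic \cite{NP} prove Gaussian concentration for empirical averages of an unbounded reward along a non-reversible Markov chain. They use two hypotheses: the stationary law satisfies a transport-entropy inequality, and the transition operator is hyperbounded with a small norm. Their aim is to let one read concentration from the dynamics, as one reads stability in control. However, both hypotheses refer to a stationary law that is rarely known. They verify them for a scalar linear Gaussian system, and ask for checkable conditions for hyperboundedness beyond the linear Gaussian case. We give conditions that are necessary and sufficient for the usual closed-loop maps, and we compute the critical exponent.

\paragraph{Related Literature and Outline of Paper.}
For $F(x)=\rho x$, Nelson \cite{Nelson} proved that $P:L^p\to L^q$ is bounded exactly when $\rho^2(q-1)\le p-1$. Second quantization extends this to non-symmetric linear dynamics \cite{CG}. For nonlinear diffusions the standard method, due to Wang \cite{Wang}, combines a Harnack inequality with a Gaussian moment of the stationary law; see \cite{MW} for recent non-reversible results. We use this method too. In our setting a moment bound alone gives hyperboundedness only for $\gamma<1$, and we show that nothing more is true without regularity. The same barrier is known for logarithmic Sobolev inequalities of Gaussian mixtures. They hold if the sub-Gaussian constant of the mixing law is smaller than that of the noise \cite{WW}, and can fail if it is larger \cite{BJPR}. Our counterexample borrows the use of widely separated bumps from that literature, but here the mixing law must be generated by the dynamics.

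Miclo \cite{Miclo} and Gl\"uck \cite{Gluck} derive spectral consequences of hyperboundedness. The drift conditions of Kontoyiannis and Meyn \cite{KM} give large deviations through weighted $L^\infty$ spaces. These works do not decide boundedness from $L^p$ to $L^q$. Our energy function is a version at infinity of the Freidlin--Wentzell quasipotential \cite{Kifer,HJ}, known in control as the controllability function \cite{Scherpen}. For linear systems $\gamma$ is the classical energy-to-peak gain \cite{Wilson}. We know of no earlier determination of the critical exponent for a general class of nonlinear systems.

Section \ref{sec:general} collects estimates valid for every $F$. Section \ref{sec:nelson} proves the nonlinear form of Nelson's theorem, Section \ref{sec:irregular} treats irregular maps, and Section \ref{sec:conc} returns to concentration. Standard results that we use are stated in the Appendix.

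\paragraph{Further implications of the analysis: functional inequalities in steady state.}
Stationary laws inherit functional inequalities from the noise when the dynamics contracts \emph{pairs} of trajectories; see e.g.\ \cite{DGW}. Discontinuous feedback destroys such contraction. Our results give a logarithmic Sobolev inequality for every semialgebraic system with $\|F(x)\|\le a\|x\|+b$, for some norm and some $a<1$. They also show that, for additive Gaussian noise, the transport-entropy hypothesis in \cite{NP} follows from the other hypothesis.

\paragraph{Notations.}
The Euclidean norm is $|\cdot|$, and $B(z,s)$ is an open ball. We write $\mu(f)=\int f\,d\mu$, $\|f\|_p$ for the norm of $L^p(\mu)$, $p'$ for the conjugate exponent, and $\Ent_\mu f=\mu(f\log f)-\mu(f)\log\mu(f)$. A Markov operator is \emph{hyperbounded} if it is bounded from $L^p(\mu)$ to $L^q(\mu)$ for some $1<p<q<\infty$. The law $\mu$ satisfies a \emph{logarithmic Sobolev inequality} (LSI) if $\Ent_\mu(g^2)\le C\mu(|\nabla g|^2)$ for all bounded Lipschitz $g$. The \emph{transport-entropy} (T-E) inequality is recalled in the Appendix. Constants $c,C$ are positive and finite, may depend on the system and on fixed parameters, and may change between lines.

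\subsection{Problem Statement}
Let $F:\R^d\to\R^d$ be a Borel map describing a plant under a fixed feedback policy, and consider
\begin{equation}\label{eq:sys}
x_{k+1}=F(x_k)+w_{k+1},\qquad w_k\sim\mathcal N(0,I)\ \text{ iid}.
\end{equation}
Any nonsingular noise covariance reduces to $I$ by a linear change of coordinates. The transition operator is $Pf=(Gf)\circ F$, where $Gf(z)=\E f(z+w_1)$. Its density is positive, so there is at most one invariant law $\mu$, and $\mu$ is equivalent to Lebesgue measure. Changing $F$ on a null set changes neither $\mu$ nor the action of $P$ on $L^p(\mu)$.

We want to decide from $F$ alone whether $P:L^p(\mu)\to L^q(\mu)$ is bounded. We also ask whether there is $K<\infty$ such that
\begin{equation}\label{eq:conc}
\Prob_\mu\bigg(\Big|\frac1N\sum_{i=0}^{N-1}r(x_i)-\mu(r)\Big|>\epsilon\bigg)\le 2\exp\Big(-\frac{N\epsilon^2}{K}\Big)
\end{equation}
for all $1$-Lipschitz rewards $r$, all $N\ge1$ and all $\epsilon>0$.

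\subsection{Contribution and Main Results}
The answers depend on how the graph of $F$ looks from far away.

\begin{definition}\label{def:cone}
For $\xi\in\R^d\times\R^d$ and $\varepsilon,R>0$, let
\[
A_R(\xi,\varepsilon)=\{x\in\R^d:\ |(x,F(x))-R\xi|<\varepsilon R\}.
\]
The \emph{cone at infinity} $\cone$ is the set of $\xi$ such that, for every $\varepsilon>0$, we have $\Leb A_R(\xi,\varepsilon)>0$ for arbitrarily large $R$. We call $F$ \emph{regular} if
\[
\liminf_{R\to\infty}R^{-2}\log\Leb A_R(\xi,\varepsilon)\ge0\qquad\text{for all }\xi\in\cone,\ \varepsilon>0 .
\]
\end{definition}

Regularity says that what $F$ does at some large scales, it does at all large scales. All semialgebraic maps and all positively homogeneous maps are regular, and so are their sublinear perturbations (Lemma \ref{lem:reg}). This covers switched linear and piecewise affine systems with finitely many semialgebraic cells. It also covers linear plants with ReLU or sigmoid network controllers, saturations, relays or uniform quantizers.

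\begin{definition}\label{def:gain}
A \emph{path} is a finite sequence $(y_1,z_1),\dots,(y_m,z_m)$ in $\cone$. Its inputs are $u_k=y_k-z_{k-1}$, where $z_0=0$. Its \emph{energy} is $\sum_k|u_k|^2$ and its endpoint is $z_m$. The \emph{gain} of $F$ is
\[
\gamma=\sup\{|z_m|:\ \text{paths of energy at most }1\}\in[0,\infty].
\]
When $\gamma<\infty$ we put $\rho=\gamma/\sqrt{1+\gamma^2}$.
\end{definition}

If $|F(x)|\le a|x|+b$ with $a<1$, then $|z_k|\le a(|z_{k-1}|+|u_k|)$ along every path. Cauchy--Schwarz gives $\gamma^2\le a^2/(1-a^2)$, that is, $\rho\le a$. Equality holds if $\cone$ contains $(y,ay)$ for some $y\ne0$.

Our main result, Theorem \ref{thm:nelson}, states that for regular $F$ with finite gain
\[
\sup\{q:\ \|P\|_{p\to q}<\infty\}=1+\frac{p-1}{\rho^2}\qquad\text{for every }p>1 .
\]
Theorem \ref{thm:equiv} shows that for regular $F$ finite gain is also necessary, both for hyperboundedness and for \eqref{eq:conc}. Theorems \ref{thm:smallgain} and \ref{thm:counter} give the sharp condition $\rho^2+\rho^{2n}<1$ for arbitrary $F$. Theorem \ref{thm:lip} characterizes hyperboundedness for Lipschitz maps, regular or not.

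\section{Harnack Inequality, Tails and Hypercontractivity}\label{sec:general}

In this section $F$ is arbitrary and an invariant law $\mu$ is assumed to exist. Let $\nu$ be the image of $\mu$ under $F$. Then
\[
\mu(f)=\nu(Gf),\qquad \|Pf\|_q=\|Gf\|_{L^q(\nu)} .
\]
For $p>1$ define
\[
K_p(z)=\bigg(\int e^{-\frac{p|z-z'|^2}{2(p-1)}}\,\nu(dz')\bigg)^{-1/p},\qquad
\sigma=\inf\Big\{s>0:\int e^{|z|^2/(2s^2)}\,\nu(dz)<\infty\Big\}.
\]
The first lemma is the argument of \cite{Wang} for one Gaussian step.

\begin{lemma}\label{lem:harnack}
For all $z$ and all $f\in L^p(\mu)$ we have $|Gf(z)|\le K_p(z)\|f\|_p$. Moreover, for every ball $B(z',s)$,
\begin{equation}\label{eq:ball}
\log K_p(z)\le-\frac1p\log\nu(B(z',s))+\frac{(|z-z'|+s)^2}{2(p-1)} .
\end{equation}
\end{lemma}
\begin{proof}
The density of $\mathcal N(z,I)$ relative to $\mathcal N(z',I)$ has $L^{p'}$ norm $\exp(|z-z'|^2/(2(p-1)))$ under the latter law. By H\"older's inequality,
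\[
|Gf(z)|^p\,e^{-\frac{p|z-z'|^2}{2(p-1)}}\le G|f|^p(z').
\]
Integrate against $\nu(dz')$. For \eqref{eq:ball}, restrict the integral defining $K_p$ to the ball.
\end{proof}

Fix $s_0$ with $\nu(B(0,s_0))\ge1/2$. A special case of \eqref{eq:ball} is
\begin{equation}\label{eq:crude}
K_p(z)\le2\exp\Big(\frac{(|z|+s_0)^2}{2(p-1)}\Big).
\end{equation}

\begin{lemma}\label{lem:upper}
If $0<\sigma<\infty$ and $\|P\|_{p\to q}<\infty$, then $q\le p+(p-1)/\sigma^2$.
\end{lemma}
\begin{proof}
Let $f_s(x)=e^{s|x|^2/2}$. For $0<s<1$ we have $Gf_s=(1-s)^{-d/2}f_{s/(1-s)}$. If $ps<1/(1+\sigma^2)$, then $ps/(1-ps)<\sigma^{-2}$, so $\|f_s\|_p^p=\nu(Gf_{ps})<\infty$. Hence $Gf_s\in L^q(\nu)$, which forces $qs/(1-s)\le\sigma^{-2}$. Let $s$ increase to $1/(p(1+\sigma^2))$.
\end{proof}

The next lemma shows that the norm control in \cite{NP} costs nothing for \eqref{eq:sys}. Its ingredients are standard. For the passage from hypercontractivity to entropy contraction, see \cite{AG,Salez}.

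\begin{lemma}\label{lem:tight}
\emph{(i)} If $P^n$ is hyperbounded, then $\|P^n\|_{2\to q}=1$ for some $q>2$.

\emph{(ii)} If $P$ is hyperbounded, then $\mu$ satisfies an LSI.
\end{lemma}
\begin{proof}
(i) The operator $Q=P^n$ has a positive kernel $k\in L^1(\mu\otimes\mu)$, and it is a contraction on $L^1$ and $L^\infty$. By Riesz--Thorin, $Q$ is bounded from $L^2$ to $L^{q_0}$ for some $q_0>2$, and from $L^s$ to $L^{s'}$ for some $s<2$. Let $Q_M$ have kernel $(k-M)_+$. Then $\|Q_M\|_{s\to s'}\le\|Q\|_{s\to s'}$, and $\|Q_M\|_{\infty\to1}\to0$ as $M\to\infty$. Interpolation gives $\|Q_M\|_{2\to2}\to0$. Since $Q-Q_M$ has a bounded kernel, $Q$ is compact on $L^2$.

The norm $\lambda$ of $Q$ on mean-zero functions is therefore attained. For nonconstant $g$, positivity of $k$ gives $\|g\|_2^2-\|Qg\|_2^2=\mu(Qg^2-(Qg)^2)>0$. Thus $\lambda<1$. Now let $g=f-\mu(f)$ and $1/q=(1-\tau)/2+\tau/q_0$. By \eqref{eq:rio} and H\"older's inequality,
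\[
\|Qf\|_q^2\le\mu(f)^2+(q-1)\lambda^{2(1-\tau)}\|Q\|_{2\to q_0}^{2\tau}\|g\|_2^2 .
\]
For small $\tau>0$ the right side is at most $\|f\|_2^2$.

(ii) By (i) and duality, $\|P^*\|_{q'\to2}=1$ for some $q>2$. Let $f$ be a probability density relative to $\mu$, bounded above and away from zero, and let $h=Pf$. Jensen's inequality and the variational formula for entropy give
\[
\Ent_\mu h=\mu(fP^*\log h)\le\frac{q'}2\,\mu\big(f\log (P^*h^{1/q'})^2\big)
\le\frac{q'}2\Big(\Ent_\mu f+\log\|P^*h^{1/q'}\|_2^2\Big)\le\frac{q'}2\Ent_\mu f .
\]
Also $\Ent_\mu f=\Ent_\mu h+\int\Ent_{P(x,\cdot)}f\,\mu(dx)$. Apply the Gaussian LSI to each $P(x,\cdot)$, with $f$ proportional to $g^2+\varepsilon$, and let $\varepsilon\to0$. This yields $(1-q'/2)\Ent_\mu(g^2)\le2\mu(|\nabla g|^2)$.
\end{proof}

\section{Minimum Energy Determines Nelson's Exponent}\label{sec:nelson}

One observation drives this section. Multiplying a whole path by $t<1$ saves energy at first order in $1-t$. Moving its endpoint back with one Gaussian step costs energy only at second order. We use this first to build a Lyapunov function, and then to choose the best ball in \eqref{eq:ball}.

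\subsection{The Energy Function and the Stationary Law}

Let $\Gamma$ be the support of the image of Lebesgue measure under $x\mapsto(x,F(x))$. Then $(x,F(x))\in\Gamma$ for almost every $x$; we redefine $F$ to be $0$ at the remaining points. An open ball meets $\Gamma$ exactly when its preimage has positive measure. Hence $\cone$ is the set of limits of $\xi_j/R_j$ with $\xi_j\in\Gamma$ and $R_j\to\infty$. In particular, it is a closed cone containing $0$.

Let $J(z)\in[0,\infty]$ be the infimum of the energies of paths ending at $z$, and put
\[
V(y)=\inf_z\{J(z)+|y-z|^2\},\qquad v=\sqrt V .
\]
We have $J(0)=0$ and $J(tz)=t^2J(z)$ for $t>0$. If $\gamma$ and $J(z)$ are finite, then $|z|^2\le\gamma^2J(z)$.

\begin{lemma}\label{lem:energy}
Let $F$ be arbitrary with $\gamma<\infty$. Then $v$ is $1$-Lipschitz and positively homogeneous, and $(1-\rho^2)|y|^2\le V(y)\le|y|^2$. For every $\eta>0$ there are $\kappa<1$ and $C$ such that, for all $(x,z)\in\Gamma$ and $w\in\R^d$,
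\begin{gather}
|z|\le(\gamma+\eta)v(x)+C,\qquad v(z)\le(\rho+\eta)v(x)+C,\label{eq:growth}\\
V(z+w)\le\kappa V(x)+(1+\eta)|w|^2+C.\label{eq:dissip}
\end{gather}
An invariant law $\mu$ exists, it satisfies
\begin{equation}\label{eq:moment}
\mu(e^{\theta V/2})<\infty\qquad\text{for all }\theta<1,
\end{equation}
and $\sigma\le\gamma$.
\end{lemma}
\begin{proof}
The function $v$ is an infimum of $1$-Lipschitz functions, and its homogeneity follows from that of $J$. Taking $z=0$ gives $V(y)\le|y|^2$. If $J(z)<\infty$, then
\[
|y|\le\gamma\sqrt{J(z)}+|y-z|\le\sqrt{1+\gamma^2}\,\sqrt{J(z)+|y-z|^2}.
\]
This gives the lower bound, because $1-\rho^2=1/(1+\gamma^2)$.

\emph{Estimates on $\cone$.} Let $(y,z)\in\cone$. Appending $(y,z)$ to any path shows that
\begin{equation}\label{eq:append}
J(z)\le V(y),\qquad\text{and hence}\qquad |z|\le\gamma v(y).
\end{equation}
Using the point $tz$ in the infimum that defines $V(z+w)$, we get
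\[
V(z+w)\le t^2V(y)+\big((1-t)\gamma v(y)+|w|\big)^2,\qquad 0\le t\le1 .
\]
With $w=0$ and $t=\rho^2$ this reads $v(z)\le\rho v(y)$. For general $w$, Young's inequality gives
\[
V(z+w)\le\kappa_0V(y)+(1+\eta/2)|w|^2,\qquad \kappa_0=t^2+(1+2/\eta)(1-t)^2\gamma^2 .
\]
Fix $t<1$ so close to $1$ that $0<\kappa_0<1$.

\emph{Transfer to $\Gamma$.} By compactness of the unit sphere, $\dist(\xi,\cone)=o(|\xi|)$ as $\xi\to\infty$ in $\Gamma$. Since $|z|\le\gamma|y|$ on $\cone$, it follows that $|z|\le C(1+|x|)$ on $\Gamma$. So for every $\delta>0$,
\[
\Delta:=\dist((x,z),\cone)\le\delta v(x)+C_\delta\qquad\text{for }(x,z)\in\Gamma .
\]
Compare $(x,z)$ with a nearest point of $\cone$ and use that $v$ is $1$-Lipschitz. This gives \eqref{eq:growth}. With $S=\kappa_0V(x)+(1+\eta/2)|w|^2$, it also gives
\[
v(z+w)\le\sqrt S+2\Delta\le(1+2\delta\kappa_0^{-1/2})\sqrt S+2C_\delta .
\]
Taking $\delta$ small and squaring proves \eqref{eq:dissip}.

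\emph{The stationary law.} Inequalities \eqref{eq:growth} and \eqref{eq:dissip} are trivial for $z=0$, so they hold with $z=F(x)$ for every $x$. In particular, $F$ is locally bounded. Given $0<\theta<1$, choose $\eta$ with $\theta(1+\eta)<1$. By \eqref{eq:dissip}, the function $W=e^{\theta V/2}$ satisfies $PW\le CW^\kappa\le W/2+C$. Harris' theorem gives $\mu$ and \eqref{eq:moment}. Finally, \eqref{eq:moment} and the first inequality in \eqref{eq:growth} give $\sigma\le\gamma$.
\end{proof}

Regularity supplies the matching lower bound.

\begin{lemma}\label{lem:lower}
Let $F$ be regular and have an invariant law. If $J(z)<\infty$ and $\varepsilon>0$, then
\begin{equation}\label{eq:ld}
\liminf_{R\to\infty}R^{-2}\log\nu(B(Rz,\varepsilon R))\ge-J(z)/2 .
\end{equation}
Consequently $\sigma\ge\gamma$, whether or not $\gamma$ is finite.
\end{lemma}
\begin{proof}
Take a path $(y_k,z_k)_{k\le m}$ ending at $z$, and let $0<\delta<\varepsilon$. Put $E_0=\{|F|<\delta R\}$ and $E_k=A_R((y_k,z_k),\delta)$. For large $R$ we have $\mu(E_0)\ge1/2$. If $x\in E_{k-1}$ and $x'\in E_k$, then $|x'-F(x)|\le R(|u_k|+2\delta)$. By stationarity,
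\[
\nu(B(Rz,\varepsilon R))\ge\Prob_\mu(x_0\in E_0,\dots,x_m\in E_m)
\ge\frac12\prod_{k=1}^m\frac{\Leb E_k}{(2\pi)^{d/2}}\,e^{-R^2(|u_k|+2\delta)^2/2}.
\]
Use regularity, let $\delta\to0$, and optimize over paths. This proves \eqref{eq:ld}.

Now suppose that $J(z)\le1$ and $0<s<|z|-\varepsilon$. By \eqref{eq:ld}, the integral of $e^{|z'|^2/(2s^2)}$ over $B(Rz,\varepsilon R)$ against $\nu(dz')$ tends to infinity with $R$. Hence $\sigma\ge|z|$, and so $\sigma\ge\gamma$.
\end{proof}

\subsection{The Critical Exponent}

\begin{theorem}\label{thm:nelson}
Let $F$ be regular with $\gamma<\infty$, and let $1<p<q<\infty$. Then $P:L^p(\mu)\to L^q(\mu)$ is bounded if $\rho^2(q-1)<p-1$, and unbounded if $\rho^2(q-1)>p-1$. In particular, $P$ is hyperbounded.
\end{theorem}
\begin{proof}
Put
\[
q^*=1+\frac{p-1}{\rho^2}=p+\frac{p-1}{\gamma^2},
\]
with $q^*=\infty$ if $\gamma=0$. Lemmas \ref{lem:energy} and \ref{lem:lower} give $\sigma=\gamma$. Lemma \ref{lem:upper} then shows that $P$ is unbounded for $q>q^*$.

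For the other direction, we claim that
\begin{equation}\label{eq:claim}
\limsup_{(x,z)\in\Gamma,\ |x|\to\infty}\frac{\log K_p(z)}{V(x)}\le\frac1{2q^*}.
\end{equation}
Take $(x^{(j)},z^{(j)})\in\Gamma$ with $R_j=|x^{(j)}|\to\infty$, along which the upper limit is attained. By \eqref{eq:growth} we may assume that $(x^{(j)},z^{(j)})/R_j$ converges to some $(y,z)\in\cone$ with $|y|=1$. Then $V(x^{(j)})/R_j^2\to V(y)>0$.

Fix $t\in[0,1]$ and apply \eqref{eq:ball} with the ball $B(R_jtz,\varepsilon R_j)$. Estimate its measure by \eqref{eq:ld}, and let $\varepsilon\to0$. Using \eqref{eq:append}, we obtain
\[
\limsup_j\frac{\log K_p(z^{(j)})}{R_j^2}\le\frac{t^2J(z)}{2p}+\frac{(1-t)^2|z|^2}{2(p-1)}
\le\frac{V(y)}2\Big(\frac{t^2}p+\frac{(1-t)^2\gamma^2}{p-1}\Big).
\]
At $t=p/q^*$ the last bracket equals $1/q^*$. This proves \eqref{eq:claim}.

Let $q<q^*$ and choose $\theta\in(q/q^*,1)$. By \eqref{eq:claim} for large $|x|$, and by \eqref{eq:crude} and \eqref{eq:growth} for bounded $x$, we have $K_p(F(x))^q\le Ce^{\theta V(x)/2}$ almost everywhere. Lemma \ref{lem:harnack} and \eqref{eq:moment} give
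\[
\|Pf\|_q^q\le C\mu(e^{\theta V/2})\|f\|_p^q\le C\|f\|_p^q .\qedhere
\]
\end{proof}

\begin{remark}
For a stable linear map $F(x)=Ax$, one has $\gamma^2=\|\sum_{j\ge1}A^j(A^j)^\top\|$, and Theorem \ref{thm:nelson} recovers the Gaussian exponent. For nonlinear regular maps the formula is unchanged, although $\mu$ is in general neither Gaussian nor explicit.
\end{remark}

\section{Irregular Feedback and the Threshold $1/\sqrt2$}\label{sec:irregular}

Without regularity, the chain may be unable to follow a rescaled path. The ball at the origin in \eqref{eq:crude} is still available, and it leads to a small-gain theorem.

\begin{theorem}\label{thm:smallgain}
Let $F$ be any Borel map with $\gamma<\infty$.

\emph{(i)} If $\rho^2+\rho^{2n}<1$, then $P^n$ is hyperbounded.

\emph{(ii)} If $q\gamma^2<p-1$, then $\|P\|_{p\to q}<\infty$.
\end{theorem}
\begin{proof}
Part (ii) follows from Lemma \ref{lem:harnack}, \eqref{eq:crude}, \eqref{eq:growth} and \eqref{eq:moment}.

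For (i), the hypothesis is equivalent to $\gamma\rho^{n-1}<1$. Start the chain at $x$ and write $w=(w_1,\dots,w_{n-1})$. By \eqref{eq:growth}, $v(x_k)\le(\rho+\eta)v(x_{k-1})+|w_k|+C$. Hence
\[
|F(x_{n-1})|\le(\gamma+\eta)(\rho+\eta)^{n-1}v(x)+C(1+|w|).
\]
Taking $\eta$ small, we find $\theta\in(0,1)$ and $C_1$, independent of $p$, with
\[
(|F(x_{n-1})|+s_0)^2\le\theta V(x)+C_1(1+|w|^2).
\]
For $p>1+C_1$, Lemma \ref{lem:harnack} and \eqref{eq:crude} give
\[
|P^nf(x)|\le\|f\|_p\,\E_xK_p(F(x_{n-1}))\le C\|f\|_p\exp\Big(\frac{\theta V(x)}{2(p-1)}\Big).
\]
By \eqref{eq:moment}, the right side lies in $L^q(\mu)$ for $q<(p-1)/\theta$. For large $p$ this allows $q>p$.
\end{proof}

Both parts are optimal, in every dimension and for smooth maps.

\begin{theorem}\label{thm:counter}
For all $a\in(0,1)$ and $n,d\ge1$ there is a $C^\infty$ map $F$ with $|F(x)|\le a|x|$ and $\rho=a$ that has the following properties.

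\emph{(i)} If $a^2+a^{2n}\ge1$, then $P^n$ is not hyperbounded.

\emph{(ii)} If $n=1$, $a<1/\sqrt2$ and $p\ge1/(1-2a^2)$, then $\|P\|_{p\to q}=\infty$ whenever $q\gamma^2>p-1$.
\end{theorem}
\begin{proof}
It suffices to treat $d=1$. In higher dimension, let $F$ act on the first coordinate and send the others to zero.

\emph{Construction.} Let $R_k=k!$ for $k\ge k_0$. Call the points $R_k$ \emph{reflectors}, and the points $-a^jR_k$ with $1\le j<n$ \emph{carriers}. Choose $k_0$ so large that these points and the origin are at mutual distance greater than $4$. Put $F(x)=ax\chi(x)$, where $\chi:\R\to[-1,1]$ is smooth and satisfies:
\begin{itemize}
\item On $[1,\infty)$, $\chi=-1$ within distance $1$ of a reflector, and $\chi=1$ at distance at least $2$ from all reflectors.
\item On $[0,1]$, $\chi\ge0$.
\item On $(-\infty,0]$, $\chi=1$ within distance $1$ of a carrier, and $\chi=0$ at distance at least $2$ from all carriers.
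\end{itemize}
The cone contains $(1,a)$, so $\rho=a$. Write $R=R_k$ and $I_k=[R-1,R+1]$. All $o(1)$ terms refer to $k\to\infty$. By \eqref{eq:moment},
\begin{equation}\label{eq:tailup}
\mu([R-2,\infty))\le e^{-(1-a^2-o(1))R^2/2}.
\end{equation}

\emph{Reaching a reflector.} Fix $m$. For large $k$ we have $F(x)=ax$ on $B(a^jR,1)$ for $1\le j\le m$. Let the stationary chain start in $[-1,1]$ and visit the unit balls around $a^mR,a^{m-1}R,\dots,R$ in turn. Up to bounded errors, this requires the noise values $a^mR$ and $(1-a^2)a^jR$ for $j=m-1,\dots,0$. Their squares sum to at most $(a^{2m}+1-a^2)R^2$. Since $m$ is arbitrary,
\begin{equation}\label{eq:taillow}
\mu(I_k)\ge e^{-(1-a^2+o(1))R^2/2}.
\end{equation}

\emph{Proof of (i).} Let $D=(-\infty,-a^nR+2]$. If $x_0\in I_k$ and $|w_j|\le1-a$ for $j\le n$, then $|x_j+a^jR|\le1$ for $1\le j\le n$. Thus $P^n1_D\ge c$ on $I_k$, with $c$ independent of $k$.

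We next bound $\mu(D)$. If $x\notin D$ and $x<R-2$, then $F(x)$ can be negative only near a reflector or carrier of index less than $k$. Hence $F(x)\ge-R_{k-1}-2=-o(R)$. By \eqref{eq:tailup} and $a^{2n}\ge1-a^2$,
\[
\Prob_\mu(x_0\notin D,\ x_1\in D)\le\mu([R-2,\infty))+\Prob(w_1\le-a^nR+o(R))\le e^{-(1-a^2-o(1))R^2/2}.
\]
Since $|x_j|\le a|x_{j-1}|+|w_j|$, Young's convolution inequality gives
\[
(1-a)^2\sum_{j=0}^Tx_j^2\le x_0^2+\sum_{j=1}^Tw_j^2 .
\]
For every $T$, the right side has a finite exponential moment with parameter $(1-a^2)/4$. If $x_0,\dots,x_T\in D$, the left side is at least $(1-a)^2T(a^nR-2)^2$. So for a large fixed $T$ we have $\Prob_\mu(x_0,\dots,x_T\in D)\le Ce^{-R^2}$.

If $x_T\in D$, then the chain either stayed in $D$ throughout or entered it at one of $T$ times. Therefore $\mu(D)\le e^{-(1-a^2-o(1))R^2/2}$. Together with \eqref{eq:taillow}, this gives, for any $p<q$,
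\[
\frac{\|P^n1_D\|_q}{\|1_D\|_p}\ge c\,\frac{\mu(I_k)^{1/q}}{\mu(D)^{1/p}}\longrightarrow\infty .
\]

\emph{Proof of (ii).} Now there are no carriers. Put $s=ap/(p-1)$ and $D=(-\infty,-sR]$. We have $F(x)\ge-o(R)$ for $x<R-2$, and $F(x)\ge-a(R+2)$ for $x<R_{k+1}-2$. By \eqref{eq:tailup}, applied at $k$ and at $k+1$,
\[
\mu(D)\le e^{-(s^2-o(1))R^2/2}+e^{-(1-a^2+(s-a)^2-o(1))R^2/2}+e^{-cR_{k+1}^2}.
\]
The assumption on $p$ means $2as\le1$, that is, $s^2\le1-a^2+(s-a)^2$. Hence $\mu(D)\le e^{-(s^2-o(1))R^2/2}$. On $I_k$ we have $P1_D\ge e^{-((s-a)^2+o(1))R^2/2}$. By \eqref{eq:taillow}, boundedness of $P:L^p\to L^q$ forces
\[
\frac{1-a^2}q\ge\frac{s^2}p-(s-a)^2=\frac{a^2}{p-1}.
\]
This is $q\gamma^2\le p-1$.
\end{proof}

\begin{remark}
For $0<a<1$, the bound $|F(x)|\le a|x|+b$ therefore forces $P^n$ to be hyperbounded if and only if $a^2+a^{2n}<1$. For $n=1$ this is $a<1/\sqrt2$. In case (ii) the critical exponent is $(p-1)/\gamma^2$, which is exactly $p$ less than for a regular map with the same gain.
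\end{remark}

The map in Theorem \ref{thm:counter} has unbounded derivative. This cannot be avoided, because for Lipschitz maps one can rescale the inputs instead of the path.

\begin{theorem}\label{thm:lip}
Let $F$ be Lipschitz. An invariant law exists and $P$ is hyperbounded if and only if some iterate satisfies $|F^m(x)|\le|x|/2+b$ for some $b$ and all $x$.
\end{theorem}
\begin{proof}
Let $\Psi_n(x,w)$ be the state reached from $x$ with noise $w=(w_1,\dots,w_n)$. It is Lipschitz in $(x,w)$, and $\Psi_n(x,0)=F^n(x)$.

\emph{Sufficiency.} We have $|\Psi_m(x,w)|^2\le|x|^2/2+C(1+|w|^2)$. Thus $W=e^{\delta|x|^2}$ satisfies $P^mW\le CW^{1/2}$ for small $\delta>0$. Harris' theorem gives a unique $P^m$-invariant law $\mu$, with $\mu(W)<\infty$. By uniqueness it is $P$-invariant.

Put $U(x)=-\log\mu(B(x,1))\ge0$. Then $U(x)\ge c|x|^2-C$. Partition $\R^d$ into congruent cubes $E$ of diameter less than $1$. For $0<\theta<1$ we get $\mu(e^{\theta U})\le\sum_E\mu(E)^{1-\theta}<\infty$.

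Let $H=2\log K_2$ and $Z(x,w)=F(\Psi_n(x,w))$. When $x\sim\mu$ and $w$ is independent standard Gaussian, $Z$ has law $\nu$. Take $n=jm$. Since $|F^n(x)|\le2^{-j}|x|+2b$, for large $j$ inequality \eqref{eq:crude} gives
\begin{equation}\label{eq:H1}
H(Z(x,w))\le\tfrac12U(x)+C(1+|w|^2).
\end{equation}
Fix such an $n$, and let $\ell$ be the Lipschitz constant of $Z$. We have $e^{-H(z)}=\E e^{-|z-Z(x',w')|^2}$, with $(x',w')$ distributed as above. Restricting to $x'\in B(x,1)$ and $w'\in B(tw,1)$ gives
\[
H(Z(x,w))\le U(x)+\tfrac12(t|w|+1)^2+\ell^2\big((1-t)|w|+2\big)^2+C .
\]
For $t<1$ close to $1$, we obtain $\kappa<1$ with
\begin{equation}\label{eq:H2}
H(Z(x,w))\le U(x)+\tfrac\kappa2|w|^2+C .
\end{equation}
Take a convex combination of \eqref{eq:H1} and \eqref{eq:H2}, with small positive weight on the first. This gives $H(Z)\le\theta(U(x)+|w|^2/2)+C$ for some $\theta<1$. Hence $\nu(K_2^q)=\E e^{qH(Z)/2}<\infty$ for $2<q<2/\theta$, and Lemma \ref{lem:harnack} applies.

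\emph{Necessity.} By Lemma \ref{lem:tight}, $\mu$ satisfies an LSI, so $W=e^{\delta|x|^2}\in L^2(\mu)$ for some $\delta>0$. Also $P:L^2\to L^q$ for some $q>2$. Since $|Pf|^{s/2}\le P|f|^{s/2}$, the operator $P$ maps $L^s$ to $L^{sq/2}$ for every $s\ge2$. Given any $s\ge2$, we can thus find $m$ with $P^{m-1}W\in L^s$. Jensen's inequality, Lemma \ref{lem:harnack} and \eqref{eq:crude} give
\[
\delta\,|\E\Psi_m(x,w)|^2\le\log P^mW(x)\le C+\frac{(|F(x)|+s_0)^2}{2(s-1)} .
\]
The difference $\E\Psi_m(x,w)-F^m(x)$ is bounded in $x$, and $F$ grows at most linearly. A large $s$ gives the claim.
\end{proof}

\section{Finite Gain Is Equivalent to Concentration}\label{sec:conc}

For regular systems, the two hypotheses of \cite{NP} and their conclusion turn out to be the same property.

\begin{theorem}\label{thm:equiv}
For regular $F$ the following are equivalent. In \emph{(c)--(g)}, existence of the invariant law $\mu$ is part of the statement.
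\begin{enumerate}
\item[(a)] $\gamma<\infty$.
\item[(b)] There are $a\in(0,1)$, $b<\infty$ and a Lipschitz, positively homogeneous function $\phi$, positive away from the origin, such that $\phi(F(x))\le a\phi(x)+b$ for almost every $x$.
\item[(c)] $P$ is hyperbounded.
\item[(d)] $\|P\|_{2\to q}=1$ for some $q>2$.
\item[(e)] $\mu$ satisfies an LSI.
\item[(f)] $\mu$ satisfies the T-E inequality.
\item[(g)] The concentration inequality \eqref{eq:conc} holds for some $K$.
\end{enumerate}
The implications \emph{(a)}$\Leftrightarrow$\emph{(b)}$\Rightarrow$\emph{(g)} hold for every Borel $F$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:energy} gives (a)$\Rightarrow$(b) with $\phi=v$. Conversely, (b) passes to $\Gamma$ by continuity, and then gives $\phi(z)\le a\phi(y)$ on $\cone$. Along a path, $\phi(z_k)\le a(\phi(z_{k-1})+C|u_k|)$. So $\phi(z_m)$ is bounded over paths of energy at most $1$, which is (a).

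Assume (a), with $F$ arbitrary. By \eqref{eq:moment}, $\mu$ satisfies the T-E inequality with some constant $C_\mu$. By Theorem \ref{thm:smallgain} and Lemma \ref{lem:tight}, $\|P^n\|_{2\to q}=1$ for some $n$ and some $q>2$. We now follow the Feynman--Kac argument of \cite{NP}. Let $\mu(r)=0$ and $1/\ell=1/2-1/q$. H\"older's inequality and \eqref{eq:bg} give
\[
\E_\mu e^{s\sum_{j<M}r(x_{jn})}\le\|e^{sr}P^n\|_{2\to2}^M\le\|e^{sr}\|_\ell^M\le e^{M\ell C_\mu s^2/2}.
\]
Applying H\"older's inequality across the residue classes modulo $n$ yields
\[
\E_\mu e^{s\sum_{i<N}r(x_i)}\le e^{Nn\ell C_\mu s^2/2}.
\]
So (g) holds with $K=2n\ell C_\mu$.

For regular $F$, Theorem \ref{thm:nelson} gives (a)$\Rightarrow$(c). Lemma \ref{lem:tight} gives (c)$\Rightarrow$(d)$\Rightarrow$(e), and (e)$\Rightarrow$(f) is Herbst's argument. Each of (f) and (g) implies $\mu(e^{\delta|x|^2})<\infty$ for some $\delta>0$; in (g), take $N=1$ and $r(x)=|x|$. By Jensen's inequality $\nu(e^{\delta|z|^2})\le\mu(e^{\delta|x|^2})$, so $\sigma<\infty$. Lemma \ref{lem:lower} gives (a).
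\end{proof}

The exact exponent also makes the constant $K$ explicit for large deviations.

\begin{corollary}\label{cor:K}
Let $F$ be regular with $\gamma<\infty$, and let $K>2/(1-\rho)^2$. There is $\epsilon_0$ such that \eqref{eq:conc} holds for all $\epsilon\ge\epsilon_0$, all $N$ and all $1$-Lipschitz $r$. The value $2/(1-\rho)^2$ is optimal as a function of $\rho$.
\end{corollary}
\begin{proof}
Choose $\lambda\in(\rho,1)$ with $K>2/(1-\lambda)^2$. Put $p=1+\lambda$, $q=1+1/\lambda$ and $\ell=(1+\lambda)/(1-\lambda)$, so that $1/\ell=1/p-1/q$. By Theorem \ref{thm:nelson}, $\|P\|_{p\to q}<\infty$. Let $\mu(r)=0$, so that $|r(x)|\le|x|+C$. For $s>0$,
\[
\ell s|x|\le\frac{(1-\lambda^2)|x|^2}2+\frac{\ell^2s^2}{2(1-\lambda^2)} .
\]
Together with \eqref{eq:moment}, this gives
\[
\log\|e^{sr}P\|_{p\to p}\le\log\|e^{sr}\|_\ell+\log\|P\|_{p\to q}\le\frac{s^2}{2(1-\lambda)^2}+Cs+C .
\]
By Chernoff's bound, each tail is at most $\exp(-N[(1-\lambda)^2(\epsilon-C)^2/2-C])$ for $\epsilon>C$, and the claim follows. For $F(x)=\rho x$ on $\R$ and $r(x)=x$, the empirical average is Gaussian with variance asymptotic to $1/(N(1-\rho)^2)$. This proves optimality.
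\end{proof}

\begin{example}[Switched systems]
Let $F(x)=A_ix+b_i$ on the $i$th of finitely many semialgebraic cells. Suppose that $Q\succeq0$ solves the linear matrix inequalities
\[
A_i(Q+I)A_i^\top\preceq Q\qquad\text{for all }i .
\]
Along a path, $z_k=A_{i_k}(z_{k-1}+u_k)$ for some indices $i_k$. The Gramian of the map $(u_1,\dots,u_k)\mapsto z_k$ obeys $Q_k=A_{i_k}(Q_{k-1}+I)A_{i_k}^\top$ with $Q_0=0$. By induction $Q_k\preceq Q$, so $\gamma^2\le\|Q\|$. Thus a semidefinite program certifies every statement in Theorem \ref{thm:equiv}, and $P:L^2\to L^q$ is bounded for $q<2+1/\|Q\|$.
\end{example}

\begin{example}[Threshold autoregression]
On $\R$, let $F(x)=\alpha x$ for $x\ge0$ and $F(x)=\beta|x|$ for $x<0$. Here $0\le\alpha<1$, while $\beta\ge0$ may be large. The cone is the graph of $F$. We claim that $\gamma^2$ equals $g=\max\{\alpha^2/(1-\alpha^2),\beta^2\}$.

Let $e_k$ be the energy of the first $k$ steps of a path, and assume inductively that $z_{k-1}^2\le ge_{k-1}$. If $y_k<0$, then $z_k\le\beta|u_k|$, because $z_{k-1}\ge0$. If $y_k\ge0$, then $z_k^2\le\alpha^2(1+g)e_k$. In both cases $z_k^2\le ge_k$. The one-step path $(-1,\beta)$ and the paths in the positive half-line give the reverse inequality. Hence
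\[
\rho^2=\max\Big\{\alpha^2,\frac{\beta^2}{1+\beta^2}\Big\}.
\]
For $\alpha=1/2$ and $\beta=3$, the operator $P:L^2\to L^q$ is bounded for $q<19/9$ and unbounded for $q>19/9$.
\end{example}

\section{Conclusion and Future Work}
For regular systems with additive Gaussian noise, hyperboundedness is a stability property of the noise-free map. The energy-to-peak gain gives its exact exponent and decides whether concentration holds. For irregular systems finite gain still gives concentration, but hyperboundedness may appear only after several steps, and we have found the worst case exactly.

Three questions remain open. Theorem \ref{thm:nelson} does not decide the boundary case $\rho^2(q-1)=p-1$. Our exponents are explicit, but the operator norms, the LSI constant and $\epsilon_0$ are not, and they may depend on the dimension. Finally, we do not treat degenerate, multiplicative or non-Gaussian noise, so the question of \cite{NP} is not settled here for those models.

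\section{Appendix}

\paragraph{Harris' theorem \cite{MT}.}
Let $Q$ be a Markov kernel on $\R^d$. Let $W\ge1$ be continuous, tend to infinity at infinity, and satisfy $QW\le W/2+C$. Suppose that for every bounded set $B$ the measures $Q(x,\cdot)$, $x\in B$, dominate a common nonzero measure. Then $Q$ has a unique invariant law $\mu$, and $\mu(W)<\infty$. The domination condition holds for every power of $P$ when $F$ is locally bounded.

\paragraph{Functional inequalities.}
The T-E inequality with constant $C_\mu$ bounds the order-one Wasserstein distance between $f\mu$ and $\mu$ by $\sqrt{2C_\mu\Ent_\mu f}$, for every probability density $f$. By \cite{BG}, it is equivalent to
\begin{equation}\label{eq:bg}
\mu\big(e^{s(r-\mu(r))}\big)\le e^{C_\mu s^2/2}\qquad\text{for all $1$-Lipschitz $r$ and all }s\in\R .
\end{equation}
It holds for some $C_\mu$ if and only if $\mu(e^{\delta|x|^2})<\infty$ for some $\delta>0$ \cite{DGW}. An LSI implies \eqref{eq:bg} by Herbst's argument; see \cite{BG}. Every law $\mathcal N(z,I)$ satisfies the LSI with constant $2$ \cite{Gross}. Finally, for $q\ge2$ and real $h\in L^q(\mu)$, a special case of the martingale inequality in \cite{Rio} is
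\begin{equation}\label{eq:rio}
\|h\|_q^2\le\mu(h)^2+(q-1)\|h-\mu(h)\|_q^2 .
\end{equation}

\paragraph{Regular maps.}
A map is semialgebraic if its graph is a finite Boolean combination of sets defined by polynomial inequalities. We use three standard facts \cite{BCR}. Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A semialgebraic map on $\R^d$ is continuous on an open semialgebraic set with null complement. A semialgebraic function of $R>0$ is either eventually zero or asymptotic to $cR^\kappa$ for some $c\ne0$ and real $\kappa$.

\begin{lemma}\label{lem:reg}
Let $F_0$ be semialgebraic, or Borel and positively homogeneous. Let $F$ be Borel and satisfy $|F(x)-F_0(x)|\le\delta|x|+C_\delta$ for every $\delta>0$. Then $F$ is regular and has the same cone as $F_0$.
\end{lemma}
\begin{proof}
On $A_R(\xi,\varepsilon)$ we have $|x|\le(|\xi|+\varepsilon)R$, so $|F-F_0|\le\varepsilon R$ there for large $R$. Hence the set $A_R(\xi,\varepsilon)$ of either map is eventually contained in the set $A_R(\xi,2\varepsilon)$ of the other. The cones thus agree, and it suffices to treat $F=F_0$. Fix $\xi\in\cone$ and $\varepsilon>0$, and write $A_R=A_R(\xi,\varepsilon)$.

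If $F$ is homogeneous, then $A_R=RA_1$. Since some $A_R$ has positive measure, $\Leb A_R=cR^d$ with $c>0$.

If $F$ is semialgebraic, let $\Omega$ be an open semialgebraic set of full measure on which it is continuous. The set $A_R\cap\Omega$ is open and bounded, and it is nonempty for arbitrarily large $R$. Let $\iota(R)$ be the supremum of the radii of balls contained in it, with $\iota(R)=0$ if it is empty. Then $\iota$ is semialgebraic and not eventually zero. So $\iota(R)\ge cR^\kappa$ for large $R$, and $\Leb A_R\ge cR^{\kappa d}$.
\end{proof}

\end{document}
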